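# The Optimal Number of Landmarks for Nyström-Based Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nyström-based two-sample test compares each of the $n$ observations with only $\ell$ landmarks. Chatalic, Letizia, Schreuder and Rosasco showed that, when the covariance eigenvalues decay as $i^{-1/\gamma}$, order $n^{\gamma}\log n$ landmarks preserve the minimax separation rate in maximum mean discrepancy (MMD). We show that order $n^{\gamma/(1+\gamma)}$ landmarks are sufficient and necessary. Our permutation test has exact level, and uses some of its landmarks to recover the part of the MMD that the projection discards. The lower bound covers every landmark-based test, including those that inspect the whole unlabelled sample and choose landmarks adaptively using the labels. For balanced samples, the two bounds give the minimax separation rate up to constants as a function of the sample size, the number of landmarks and both error probabilities. We also prove that the usual projection statistic cannot attain the minimax rate with $o(n^\gamma)$ landmarks.

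## 1 Introduction

Suppose that two independent samples
$$X_1,\dots,X_{n_X}\overset{\text{i.i.d.}}{\sim}P,\qquad Y_1,\dots,Y_{n_Y}\overset{\text{i.i.d.}}{\sim}Q$$
take values in a measurable space $\mathcal Z$, and that we must decide whether $P=Q$. Let $n=n_X+n_Y$ and $m=n_X\le n_Y$.

The permutation test based on the MMD (Gretton et al., 2012) detects alternatives at distance of order $m^{-1/2}$, which is minimax optimal, but it takes quadratic time. Chatalic et al. (2025) lower this cost by projecting the data onto the span of $\ell$ landmarks. They assume that the eigenvalues of the pooled covariance operator are $O(i^{-1/\gamma})$, with $\gamma\in(0,1]$. Their main theorem then gives level $\alpha$ and power $1-\beta$ as soon as $\mathrm{MMD}^2\gtrsim\log(1/\alpha\beta)/m$. For fixed $\beta$ it requires $\ell\gtrsim n^\gamma\log n$.

The number $\ell$ is the dimension of the features, and it governs the cost of every permutation. This paper determines how small it can be.

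1. **Fewer landmarks.** Under the same assumptions, we obtain the same separation rate with order $\min\{n^{\gamma/(1+\gamma)},\sqrt m\}$ landmarks, with no factor $\log n$ (Theorem 5.2 and Corollary 5.3).

2. **A matching lower bound.** For balanced samples, the best squared separation achievable by any test with $\ell$ landmarks is of order
$$\frac{\log(1/\alpha\beta)}{m}+\frac{\log(1/\beta)}{\ell^{\,1+1/\gamma}}$$
(Theorem 6.2).

3. **The statistic has to change.** With $o(n^\gamma)$ landmarks, however they are selected, the projection statistic has trivial asymptotic power against some alternatives with $m\,\mathrm{MMD}^2\to\infty$ (Proposition 6.3).

For example, a Sobolev kernel of smoothness $\nu$ in dimension $d$ has $\gamma=d/(2\nu)$. The number of landmarks then drops from $n^{d/(2\nu)}\log n$ to $n^{d/(2\nu+d)}$.

**Organization of the paper.** Section 2 fixes the setting and Section 3 discusses earlier work. The test is constructed in Section 4 and analysed in Section 5. Section 6 contains the lower bounds. Proofs are in the appendix.

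| Notation | Meaning |
|---|---|
| $\kappa,\ \phi,\ K$ | Kernel, feature map, bound on the kernel |
| $W,\ s$ | Pooled dataset, vector of labels |
| $\ell=r+b$ | Landmark budget: $r$ anchors and $b$ probes |
| $\Pi$ | Projector onto the span of the anchors |
| $\hat\Psi,\ \mathcal P$ | Test statistic, number of permutations |

## 2 Background on testing

### 2.1 The two-sample testing problem

A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $P=Q$. The level is *exact* if this probability always equals $\alpha$. The test has *power* $1-\beta$ at $(P,Q)$ if it rejects there with probability at least $1-\beta$.

Its *uniform separation rate* over a class $\mathcal C$ of pairs is the infimum of those $\rho$ for which it has power $1-\beta$ at every $(P,Q)\in\mathcal C$ with $\mathrm{MMD}(P,Q)>\rho$. For translation-invariant kernels, no test has a rate of smaller order than $m^{-1/2}$ (Kim and Schrab, 2023).

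### 2.2 Kernel-based two-sample tests

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $\kappa$, and let $\phi(x)=\kappa(x,\cdot)$. The following assumption is in force throughout.

**Assumption 2.1.** The kernel is measurable and $\sup_x\kappa(x,x)\le K<\infty$.

We set $\mathrm{MMD}(P,Q)=\|\mathbb E_P\phi-\mathbb E_Q\phi\|$ and $C_P=\mathbb E_P[\phi\otimes\phi]$. We also define
$$C=\tfrac12(C_P+C_Q),\qquad d_{\rm eff}(\lambda)=\operatorname{tr}\big(C(C+\lambda I)^{-1}\big).$$
Eigenvalues $\lambda_i(\cdot)$ are listed in nonincreasing order. The next assumption is that of Chatalic et al. (2025). We use it only to count landmarks.

**Assumption 2.2 (Polynomial spectral decay).** For some $\gamma\in(0,1]$ and $a_\gamma>0$, the operator $\bar C=\frac{n_X}nC_P+\frac{n_Y}nC_Q$ satisfies $\lambda_i(\bar C)\le a_\gamma i^{-1/\gamma}$ for all $i$.

One always has $d_{\rm eff}(\lambda)\le K/\lambda$. If $\lambda_i(C)\le ai^{-1/\gamma}$ with $\gamma<1$, then also
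$$d_{\rm eff}(\lambda)\le\int_0^\infty\min\{1,at^{-1/\gamma}/\lambda\}\,dt=\frac{(a/\lambda)^\gamma}{1-\gamma}.\tag{1}$$

## 3 Related work

**Nyström-based tests.** The closest work is Chatalic et al. (2025), which builds on the Nyström mean embeddings of Chatalic et al. (2022). We keep its leverage score sampling, its label-blind choice of landmarks and its permutation calibration. Kalinke et al. (2026) study Nyström tests based on Stein discrepancies. We know of no earlier work that determines the optimal number of landmarks for the present problem.

**Other efficient kernel-based tests.** Block and incomplete statistics (Zaremba et al., 2013; Schrab et al., 2022) give up power for speed. Random features (Choi and Kim, 2024) and thinning (Domingo-Enrich et al., 2023; Carrell et al., 2025) reach the optimal rate in subquadratic time under conditions on the kernel or the distributions. The thinning tests retain at least order $\sqrt n$ points.

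Choi, Pandey and Sarkar (2026) obtain near-linear time for product kernels in fixed dimension. In that setting their method is faster than ours. It relies on the coordinates of the data, whereas we use only kernel values, on an arbitrary space.

**Variance reduction.** Approximating an integrand and applying Monte Carlo to the remainder goes back to Bakhvalov (1959). So does the use of hidden bumps to prove lower bounds; see also Novak (1988). The first idea underlies control functionals (Oates et al., 2017) and the trace estimators Hutch++ and Nyström++ (Meyer et al., 2021; Persson et al., 2022).

We apply it to the empirical witness function. Witness evaluations also appear in the tests of Chwialkowski et al. (2015) and Shekhar et al. (2022). Our clipping is a one-sided form of the truncation used in robust mean estimation (Catoni, 2012).

**Landmark selection.** Ridge leverage score sampling is analysed by Alaoui and Mahoney (2015), and fast algorithms are given by Musco and Musco (2017) and Rudi et al. (2018). It is known that logarithmic oversampling can be removed by the barrier method (Batson et al., 2012; Cohen et al., 2016). Our pruning step is a one-sided version of that method, with barrier moves batched in the spirit of Lee and Sun (2015).

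## 4 A corrected Nyström permutation test

We keep $m$ observations from each sample and write $W=(X_1,\dots,X_m,Y_1,\dots,Y_m)$. A *labelling* is a vector $s\in\{\pm1\}^{2m}$ whose entries sum to zero. The true labelling $s^{(0)}$ equals $+1$ on the first $m$ coordinates. Define
$$f_s=\frac1m\sum_{i=1}^{2m}s_i\phi(W_i),\qquad \hat C=\frac1{2m}\sum_{i=1}^{2m}\phi(W_i)\otimes\phi(W_i).$$
Thus $\|f_s\|$ is the empirical MMD under the labelling $s$.

### 4.1 Correcting the projection-based approximation of the MMD

Let $Z$ be a set of at most $r$ data points, called *anchors*, and let $\Pi$ project onto the span of their features. The statistic of Chatalic et al. (2025) is $\|\Pi f_s\|$. It ignores the residual $g_s=(I-\Pi)f_s$, whose squared norm is an average over the dataset:
$$\|g_s\|^2=\langle f_s,g_s\rangle=\frac1{2m}\sum_{i=1}^{2m}2s_i\,g_s(W_i).\tag{2}$$
We estimate this average at $b$ further landmarks $W_{j_1},\dots,W_{j_b}$, called *probes*. The indices $j_t$ are i.i.d. uniform and independent of everything else. For a parameter $\lambda>0$, our statistic is
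$$\hat\Psi(s)=\|\Pi f_s\|^2+\frac2b\sum_{t=1}^b\max\big\{s_{j_t}g_s(W_{j_t}),\,-\lambda\big\}.\tag{3}$$

The anchors will be chosen so that
$$\langle h,\hat Ch\rangle\le3\lambda\|h\|^2\qquad\text{whenever }\Pi h=0.\tag{4}$$
Under (4), the projection alone may lose order $\lambda$ from the squared MMD, which is why one would normally take $\lambda\approx K/m$. In contrast, (3) without clipping is unbiased for $\|f_s\|^2$ and has variance at most $12\lambda\|f_s\|^2/b$. It therefore resolves squared distances of order $\lambda/b$, and we can take $\lambda\approx Kb/m$. The clipping makes the lower tail exponential.

The statistic depends on $f_s$ only through its values at the landmarks. Let $K_Z$ be the kernel matrix of the anchors, $k_Z(x)=(\kappa(z,x))_{z\in Z}$ and $\mathbf f=(f_s(z))_{z\in Z}$. Then
$$\|\Pi f_s\|^2=\mathbf f^\top K_Z^\dagger\mathbf f,\qquad g_s(x)=f_s(x)-k_Z(x)^\top K_Z^\dagger\mathbf f .$$

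**Choice of the landmarks.** The ridge leverage scores of $W$ and their sum are
$$\tau_i=\tfrac1{2m}\big\langle\phi(W_i),(\hat C+\lambda I)^{-1}\phi(W_i)\big\rangle,\qquad\hat d=\sum_i\tau_i.$$
We need a probability vector $p$ and a number $D$ with $\tau_i\le Dp_i$ for all $i$. We consider two choices.

- *Approximate leverage scores (AKRLS).* As in Chatalic et al. (2025), we are given scores $\hat\tau_i$ such that, with probability at least $1-\delta$, $\tau_i/z\le\hat\tau_i\le z\tau_i$ for all $i$. Take $p_i\propto\hat\tau_i$ and $D=z\sum_i\hat\tau_i$. On this event, $D\le z^2\hat d$.
- *Uniform sampling.* Take $p_i=1/(2m)$ and $D=K/\lambda$.

The scores are computed, and Algorithm 1 is run, on a randomly shuffled copy of $W$. The law of the anchors then depends on $W$ only as a multiset. If all scores vanish, we take no anchors.

> **Algorithm 1: Selection of the anchors**
>
> 1. Draw $N=\lceil(8D+2)\log(2m/\delta)\rceil$ independent indices $i_t\sim p$. Let $A$ be the Gram matrix of the vectors $v_t=\phi(W_{i_t})/\sqrt{2mNp_{i_t}}$.
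> 2. Set $G=A(A+\lambda I)^{-1}$ and $q=\max\{1,\lceil\sqrt{\operatorname{tr}G}\,\rceil\}$.
> 3. Repeat $4q$ times:
>    - *Pivot.* While $\|G\|_F>q$, choose $t$ with $G_{tt}>0$ maximizing $(G^2)_{tt}/G_{tt}$, make $W_{i_t}$ an anchor, and set $G\leftarrow G-Ge_te_t^\top G/G_{tt}$.
>    - *Shift.* Set $G\leftarrow G\,(I-G/(2q))^{-1}$.
> 4. Return the anchors, keeping only the first $r$ if there are more.

### 4.2 Using permutations to determine the threshold

The landmarks are chosen once and shared by all labellings.

> **Algorithm 2: Permutation test**
>
> 1. Select the anchors by Algorithm 1 and draw the probes.
> 2. Draw independent uniform labellings $s^{(1)},\dots,s^{(\mathcal P)}$.
> 3. For $0\le k\le\mathcal P$, evaluate $f_{s^{(k)}}$ at the landmarks and compute $\hat\Psi_k=\hat\Psi(s^{(k)})$.
> 4. Let $N^>$ and $N^=$ count the $k\in\{0,\dots,\mathcal P\}$ with $\hat\Psi_k>\hat\Psi_0$ and $\hat\Psi_k=\hat\Psi_0$, respectively.
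> 5. Reject with probability $\min\{1,(\alpha(\mathcal P+1)-N^>)_+/N^=\}$.

**Computational and memory efficiency.** Let $c_\kappa$ be the cost of a kernel evaluation, and suppose $\ell\le m$. Given the landmarks, all statistics are obtained in one pass, in time $O(m\ell(c_\kappa+\mathcal P)+\ell^3)$. Besides the landmarks and labellings, $O(\ell^2+\mathcal P\ell)$ numbers are stored. These are the costs of the projection test with the same $\ell$, so the leading term falls from $n^{1+\gamma}\log n$ to $n^{1+\gamma/(1+\gamma)}$.

Given the scores, Algorithm 1 uses $N^2$ kernel evaluations and $O(qN^3)$ operations. In the setting of Theorem 5.2 this is, with high probability, $\ell^{7/2}$ up to logarithms. This cost is paid once for all permutations.

## 5 Statistical guarantees

### 5.1 Level and power guarantees

**Level guarantee.** The argument follows Hemerik and Goeman (2018) and Chatalic et al. (2025).

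**Lemma 5.1.** *For every $\alpha\in(0,1)$ and all values of the other parameters, Algorithm 2 has exact level $\alpha$.*

**Power guarantee.** Our main result needs no assumption on the spectrum.

**Theorem 5.2 (Main result: power of the test).** *Let $\beta\in(0,1)$, $1/(\mathcal P+1)\le\alpha\le1/2$ and $\delta=\beta/12$. Let $1\le b\le m$ and $0<\lambda\le K/b$. Suppose that the anchors are selected using AKRLS with*
$$r\ge400z^2\Big(1+d_{\rm eff}(\lambda)+\frac{K\log(1/\delta)}{m\lambda}\Big),\tag{5}$$
*or using uniform sampling with $r\ge100K/\lambda+50$. Then Algorithm 2 has power at least $1-\beta$ whenever*
$$\mathrm{MMD}(P,Q)^2\ \ge\ 700\,\frac Km\log\frac8{\alpha\beta}+200\,\frac\lambda b\log\frac{12}\beta .$$

We have not optimized the constants. Balancing anchors against probes gives the announced number of landmarks.

**Corollary 5.3.** *Grant Assumption 2.2, let $\alpha,\beta,\delta,\mathcal P$ be as in Theorem 5.2, and set*
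$$b=\min\big\{\lceil n^{\gamma/(1+\gamma)}\rceil,\lfloor\sqrt m\rfloor\big\},\qquad\lambda=Kb/m.$$
*With AKRLS, Algorithm 2 can be run with*
$$\ell\le c\,\big(b+b^{-1}\log(1/\beta)\big)$$
*landmarks, where $c$ depends only on $\gamma$, $a_\gamma/K$ and $z$, so that it has power at least $1-\beta$ whenever*
$$\mathrm{MMD}(P,Q)^2\ge900\,\frac K{n_X}\log\frac8{\alpha\beta}.$$
*Without Assumption 2.2, the same power guarantee holds with uniform sampling, $b=\lfloor\sqrt m\rfloor$ and $\ell=O(\sqrt m)$.*

Up to a universal constant, this is the separation condition of Chatalic et al. (2025). The number of landmarks is $O(n^{\gamma/(1+\gamma)})$ for every $\alpha$ and every $\beta\ge e^{-b^2}$.

### 5.2 Main ingredients for the power guarantee

The first lemma controls the part of the covariance that the anchors leave out.

**Lemma 5.4 (Anchors).** *Under either condition on $r$ in Theorem 5.2, property (4) holds with probability at least $1-3\delta$.*

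#### 5.2.1 Quality of the MMD approximation

For the true labelling we only need the statistic not to be too small.

**Lemma 5.5.** *Fix $W$ and anchors satisfying (4), a labelling $s$, and $y>0$. With probability at least $1-e^{-y}$ over the probes,*
$$\hat\Psi(s)\ge\tfrac12\|f_s\|^2-24\lambda y/b.$$

#### 5.2.2 Bound on the permuted statistic

The terms of (3) are not clipped from above. Their upper tail is controlled by the randomness of the labels instead.

**Lemma 5.6.** *Fix $W$ and anchors satisfying (4). Let $b\le m$, $\lambda\le K/b$ and $1\le y\le x$. With probability at least $1-e^{-y}$ over the probes, a uniform labelling $s$ satisfies*
$$\mathbb P_s\Big(\hat\Psi(s)>170\frac{Kx}m+25\frac{\lambda y}b\Big)\le2e^{-x}.$$

The parameter $x$ does not multiply $\lambda/b$. This is why the level $\alpha$ is absent from the second term in Theorem 5.2.

## 6 Optimality of the number of landmarks

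In this section $n_X=n_Y=m$, so that $n=2m$ and $C=\bar C$.

**Definition 6.1 (Landmark test).** An *$\ell$-landmark test* first receives the pooled dataset as a multiset, without labels or indices. In each of at most $\ell$ rounds it then chooses a landmark $w$, either as a point of this multiset or through an index $j$, with $w=W_j$. It receives $w$ and the column $(\kappa(W_i,w))_{i\le n}$. Its choices and its final decision are arbitrary randomized functions of what it has received.

Indices reveal labels, so such a test sees the labelled Nyström features of every observation. The class contains Algorithm 2 and the test of Chatalic et al. (2025). It also allows exact leverage scores, any statistic or classifier built on the features, and adaptive selection guided by the labels.

Let $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$ be the Gaussian kernel on a separable infinite-dimensional Hilbert space. Let $\mathcal C_\gamma$ be the class of pairs $(P,Q)$ with $\lambda_i(C)\le i^{-1/\gamma}$ for all $i$. Write $\underline\rho_\ell$ for the infimum of the uniform separation rate over $\mathcal C_\gamma$ among $\ell$-landmark tests of level $\alpha$.

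**Theorem 6.2 (Minimax rate with $\ell$ landmarks).** *Let $\gamma\in(0,1]$ and $\alpha,\beta\in(0,1/4]$. If $m\ge\log(1/\alpha\beta)$ and $\ell\ge\log(1/\beta)$, then*
$$\underline\rho_\ell^{\,2}\ \asymp\ \frac{\log(1/\alpha\beta)}m+\frac{\log(1/\beta)}{\ell^{\,1+1/\gamma}},$$
*with constants depending only on $\gamma$. Algorithm 2 attains the upper bound.*

For fixed $\alpha$ and $\beta$, the rate $m^{-1/2}$ is thus attainable if and only if $\ell\gtrsim m^{\gamma/(1+\gamma)}$. The next result, for the same kernel, shows that no better analysis or selection rule could bring the projection statistic down to this number.

**Proposition 6.3 (Limit of the projection statistic).** *Fix $\gamma\in(0,1]$, $\alpha\in(0,1)$ and $\mathcal P$, and let $1\le\ell_m=o(m^\gamma)$. There are pairs $(P_m,Q_m)\in\mathcal C_\gamma$ with $m\,\mathrm{MMD}(P_m,Q_m)^2\to\infty$ for which the following holds. For every rule that selects $\ell_m$ anchors from the data, shared by all labellings, the permutation test based on $\|\Pi f_s\|$ rejects with probability tending to $\alpha$.*

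## 7 Conclusion

Using some landmarks to sample the residual lowers the number needed for minimax optimal testing from $n^\gamma\log n$ to $n^{\gamma/(1+\gamma)}$, and no landmark test can do with fewer.

The lower bound is proved for balanced samples and is a worst case over the spectral class, with hard instances whose dimension grows with $\ell$. It concerns the number of landmarks and does not restrict the running time of methods that access the data in other ways. Sharp bounds for very unbalanced samples and a numerical study remain to be done.

## Appendix A. Concentration inequalities

We use the inequalities of Hoeffding and McDiarmid, symmetrization and contraction in their standard forms (Boucheron et al., 2013). We also need the following two results.

**Lemma A.1 (Tropp, 2012, Theorem 1.4).** *Let $\Xi_t$ be independent, centered, self-adjoint $k\times k$ matrices with $\lambda_{\max}(\Xi_t)\le1$ and $\|\sum_t\mathbb E\Xi_t^2\|\le v$. Then, for $u>0$,*
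$$\mathbb P\Big(\lambda_{\max}\Big(\sum_t\Xi_t\Big)\ge u\Big)\le k\exp\Big(-\frac{u^2/2}{v+u/3}\Big).$$

**Lemma A.2.** *Let $s$ be uniform among the sign vectors with a prescribed sum, and let $x>0$.*

1. *For every vector $a$, $\ \mathbb P(\langle a,s-\mathbb Es\rangle>2\|a\|\sqrt x)\le e^{-x}$.*
2. *If the sum is zero and $M\succeq0$, then $\mathbb P\big(s^\top Ms>8(x+\tfrac12)\operatorname{tr}M\big)\le e^{-x}$.*

*Proof.* The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbb Ee^{\langle a,s\rangle}\le\prod_i\mathbb Ee^{a_is_i}$ when all the $a_i$ have the same sign. Split a general $a$ into its positive and negative parts. Cauchy–Schwarz and Hoeffding's lemma then give
$$\mathbb Ee^{\langle a,s-\mathbb Es\rangle}\le e^{\|a\|^2}.$$
The first claim follows by Chernoff's method.

For the second claim, $\mathbb Es=0$. If $a$ is a unit vector and $\zeta$ is an independent standard Gaussian variable, then
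$$\mathbb Ee^{\langle a,s\rangle^2/8}=\mathbb Ee^{\zeta\langle a,s\rangle/2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2.$$
For $M\neq0$, the ratio $s^\top Ms/\operatorname{tr}M$ is a convex combination of such squares. Jensen's and Markov's inequalities complete the proof. ∎

## Appendix B. Proof for the level (Lemma 5.1)

Write $\hat\Psi(s)=F(W,Z,J,s)$, where $J=(j_1,\dots,j_b)$. For every permutation $\pi$,
$$F(W,Z,J,s\circ\pi)=F(W\circ\pi^{-1},Z,\pi(J),s).$$
Suppose $P=Q$. Then $W$ is exchangeable, the law of $Z$ depends only on its multiset, and $J$ is uniform and independent. Hence $(W\circ\pi^{-1},Z,\pi(J))$ has the law of $(W,Z,J)$.

Take $\pi$ uniform and independent of everything else. It follows that $(\hat\Psi_k)_k$ has the law of $(\hat\Psi(s^{(k)}\circ\pi))_k$. The labellings $s^{(k)}\circ\pi$, for $0\le k\le\mathcal P$, are i.i.d. and independent of $(W,Z,J)$. So $(\hat\Psi_k)_k$ is exchangeable.

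Let $\varphi_k$ be the rejection probability obtained when $\hat\Psi_k$ plays the role of $\hat\Psi_0$. Summing over groups of tied values in decreasing order gives $\sum_k\varphi_k=\alpha(\mathcal P+1)$. By exchangeability, $\mathbb E\varphi_0=\alpha$. ∎

## Appendix C. Quality of the anchors

### C.1 The pruning step

**Lemma C.1.** *Let $\tilde C=\sum_tv_t\otimes v_t$ and $\tilde d=\operatorname{tr}(A(A+\lambda I)^{-1})$. Step 3 of Algorithm 1 makes at most $50(\tilde d+1)$ pivots. If $h$ is orthogonal to all the pivot vectors, then $\langle h,\tilde Ch\rangle\le\lambda\|h\|^2$.*

*Proof.* **Step 1: Number of pivots.** A pivot takes a Schur complement, so it preserves $G\succeq0$. A shift occurs only when $\|G\|\le\|G\|_F\le q$, so it is well defined and also preserves $G\succeq0$. It increases the trace by
$$\tfrac1{2q}\operatorname{tr}\big(G^2(I-G/(2q))^{-1}\big)\le q.$$
The initial trace is $\tilde d\le q^2$. Hence the trace never exceeds $5q^2$, and the pivots together remove at most $5q^2$ from it.

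A single pivot removes
$$\max_t\frac{(G^2)_{tt}}{G_{tt}}\ge\frac{\operatorname{tr}G^2}{\operatorname{tr}G}>\frac15.$$
There are therefore at most $25q^2\le50(\tilde d+1)$ pivots.

**Step 2: The residual.** Let $u=(\langle v_t,h\rangle)_t$. This vector vanishes at every pivot index and lies in the range of $A$, with $u^\top A^\dagger u\le\|h\|^2$. We show that $u$ stays in the range of $G$, and we follow the quantity $u^\top G^\dagger u$. Initially,
$$u^\top G^\dagger u=\|u\|^2+\lambda u^\top A^\dagger u\le\|u\|^2+\lambda\|h\|^2.$$

A shift preserves the range of $G$. Diagonalizing $G$ shows that it lowers $u^\top G^\dagger u$ by exactly $\|u\|^2/(2q)$.

For a pivot, recall that $uu^\top\preceq cG$ if and only if $u\in\operatorname{ran}G$ and $u^\top G^\dagger u\le c$. Suppose this holds, and let $G'$ be the result of a pivot at $t$. Since $u_t=0$, every vector $w$ satisfies
$$c\,w^\top G'w=\min_{\theta\in\mathbb R}c\,(w+\theta e_t)^\top G(w+\theta e_t)\ge(u^\top w)^2.$$
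So a pivot keeps $u$ in the range and does not increase $u^\top G^\dagger u$.

After $4q$ shifts we obtain $0\le\|u\|^2+\lambda\|h\|^2-2\|u\|^2$. Since $\|u\|^2=\langle h,\tilde Ch\rangle$, this is the claim. ∎

### C.2 Proof of Lemma 5.4

**Step 1: Sampling.** Condition on $W$ and on valid scores, which excludes an event of probability at most $\delta$. Then $\tau_i\le Dp_i$ for all $i$. We work in the span of the features, whose dimension is at most $2m$. Put
$$a_i=(2m)^{-1/2}(\hat C+\lambda I)^{-1/2}\phi(W_i),\qquad B=\sum_ia_i\otimes a_i\preceq I,$$
so that $\|a_i\|^2=\tau_i$.

The matrices $\Xi_t=B-a_{i_t}\otimes a_{i_t}/p_{i_t}$ are centered, with $\Xi_t\preceq I$ and $\mathbb E\Xi_t^2\preceq DB$. By Lemma A.1,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_t\Xi_t\Big)\ge\frac N2\Big)\le2m\exp\Big(-\frac N{8D+4/3}\Big)\le\delta.$$
Outside this event, $\hat C+\lambda I\preceq2(\tilde C+\lambda I)$. Consequently
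$$\tilde d=\operatorname{tr}\big(\tilde C(\tilde C+\lambda I)^{-1}\big)\le2\operatorname{tr}\big(\tilde C(\hat C+\lambda I)^{-1}\big)=\frac2N\sum_t\frac{\tau_{i_t}}{p_{i_t}}\le2D.$$

By Lemma C.1 there are at most $100D+50$ pivots. If all of them are kept, (4) follows from that lemma and $\hat C\preceq2\tilde C+\lambda I$. This settles the case of uniform sampling.

**Step 2: Effective dimension.** Let $E$ be the spectral projector of $C$ for the eigenvalues above $\lambda$. The operator $\hat C(\hat C+\lambda I)^{-1}$ is dominated by both $I$ and $\hat C/\lambda$, so
$$\hat d\le\operatorname{rank}E+\lambda^{-1}\operatorname{tr}\big((I-E)\hat C\big).$$
The variables $\xi_i=\|(I-E)\phi(W_i)\|^2/K$ are independent and lie in $[0,1]$. Hence $\mathbb Ee^{\sum_i\xi_i}\le e^{2\sum_i\mathbb E\xi_i}$, and with probability at least $1-\delta$,
$$\sum_i\xi_i\le2\sum_i\mathbb E\xi_i+\log(1/\delta).$$
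On this event,
$$\hat d\le2\sum_i\min\Big\{1,\frac{\lambda_i(C)}\lambda\Big\}+\frac{K\log(1/\delta)}{2m\lambda}\le4d_{\rm eff}(\lambda)+\frac{K\log(1/\delta)}{2m\lambda}.$$
For AKRLS we have $D\le z^2\hat d$, so (5) gives $100D+50\le r$. All pivots are therefore kept. ∎

## Appendix D. Controlling the power

### D.1 Proof of Lemma 5.5

Let $V=2\max\{s_jg_s(W_j),-\lambda\}$ for a uniform index $j$. By (2) and (4),
$$V\ge-2\lambda,\qquad\mathbb EV\ge\|g_s\|^2,\qquad\mathbb EV^2\le4\langle g_s,\hat Cg_s\rangle\le12\lambda\|g_s\|^2.$$
Take $\theta=1/(24\lambda)$. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\mathbb Ee^{-\theta V}\le1-\theta\,\mathbb EV+\theta^2\,\mathbb EV^2\le e^{-\theta\|g_s\|^2/2}.$$
By Markov's inequality, the mean of $b$ independent copies of $V$ is at least $\|g_s\|^2/2-24\lambda y/b$ with probability at least $1-e^{-y}$. It remains to use $\|f_s\|^2=\|\Pi f_s\|^2+\|g_s\|^2$. ∎

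### D.2 Proof of Lemma 5.6

Let $\psi_i=(I-\Pi)\phi(W_i)$. Then $\|\psi_i\|^2\le K$ and $g_s(W_j)=m^{-1}\sum_is_i\langle\psi_i,\psi_j\rangle$. By (4),
$$\sum_{i=1}^{2m}\langle h,\psi_i\rangle^2\le6m\lambda\|h\|^2\qquad\text{for all }h\in\mathcal H.\tag{6}$$

**Step 1: A good event for the probes.** Define
$$\Lambda=\sup_{\|h\|\le1}\frac1b\sum_{t=1}^b|\langle h,\psi_{j_t}\rangle|.$$
For each fixed $h$ in the unit ball, the average has expectation at most $\sqrt{3\lambda}$ by (6). Symmetrization and contraction, with independent signs $\varepsilon_t$, give
$$\mathbb E\Lambda\le\sqrt{3\lambda}+\frac2b\,\mathbb E\Big\|\sum_t\varepsilon_t\psi_{j_t}\Big\|\le\sqrt{3\lambda}+2\sqrt{K/b}.$$
Changing one probe changes $\Lambda$ by at most $\sqrt K/b$. By McDiarmid's inequality and $\lambda\le K/b$, with probability at least $1-e^{-y}$,
$$\Lambda\le\mathbb E\Lambda+\sqrt{Ky/(2b)}\le5\sqrt{Ky/b}.\tag{7}$$
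From now on we fix probes satisfying (7).

**Step 2: Decomposition.** For real $u$ we have $\max\{u,-\lambda\}\le u+u^2/(4\lambda)$. Therefore $\hat\Psi(s)\le S_1+S_2$, where
$$S_1=\|\Pi f_s\|^2+\frac1{2b\lambda}\sum_tg_s(W_{j_t})^2,\qquad S_2=\frac2b\sum_ts_{j_t}g_s(W_{j_t}).$$
The term $S_1$ is a positive semidefinite quadratic form in $s$. By (6), its trace is at most
$$\frac{2K}m+\frac{b\cdot6m\lambda K}{2b\lambda m^2}=\frac{5K}m.$$
Lemma A.2 gives $S_1\le60Kx/m$ with probability at least $1-e^{-x}$.

**Step 3: The signed term.** Let $J_0$ be the set of probe indices, and condition on the labels in $J_0$. The vector $h=b^{-1}\sum_ts_{j_t}\psi_{j_t}$ is then fixed, and $\|h\|\le\Lambda$. With $a_i=\langle h,\psi_i\rangle$,
$$S_2=\frac2m\sum_is_ia_i,\qquad\sum_{i\in J_0}|a_i|\le b\Lambda^2,\qquad\sum_ia_i^2\le6m\lambda\Lambda^2.$$

The remaining labels are uniform subject to a prescribed sum. Each has conditional mean at most $b/(2m-b)\le b/m$ in absolute value. Moreover $\sum_i|a_i|\le2m\sqrt{3\lambda}\,\Lambda$ by Cauchy–Schwarz. By Lemma A.2, with probability at least $1-e^{-x}$,
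$$S_2\le\frac2m\Big(b\Lambda^2+2b\sqrt{3\lambda}\,\Lambda+2\Lambda\sqrt{6m\lambda x}\Big).$$
Using (7), $\lambda\le K/b$ and $1\le y\le x$, we obtain
$$S_2\le50\frac{Ky}m+35\frac{K\sqrt y}m+50\sqrt{\frac{Kx}m\cdot\frac{\lambda y}b}\le110\frac{Kx}m+25\frac{\lambda y}b.$$
Adding the bound on $S_1$ finishes the proof. ∎

### D.3 Proof of Theorem 5.2 (main result)

Put $\rho=\mathrm{MMD}(P,Q)$, $y=\log(12/\beta)$ and $x=\log(8/\alpha\beta)$, so that $1\le y\le x$. Let
$$t_*=170Kx/m+25\lambda y/b.$$

Let $h=(\mathbb E_P\phi-\mathbb E_Q\phi)/\rho$. Hoeffding's inequality, applied to $\langle f_{s^{(0)}},h\rangle$, gives $\|f_{s^{(0)}}\|\ge\rho-2\sqrt{Ky/m}$ with probability at least $1-\delta$. On this event,
$$\|f_{s^{(0)}}\|^2\ge\rho^2/2-4Ky/m.$$

Intersect this event with those of Lemmas 5.4, 5.5 and 5.6. The intersection has probability at least $1-6\delta=1-\beta/2$ and is independent of $s^{(1)},\dots,s^{(\mathcal P)}$. On it, the separation condition gives
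$$\hat\Psi_0\ge\rho^2/4-2Ky/m-24\lambda y/b>t_*.$$
Also, each $\hat\Psi_k$ with $k\ge1$ exceeds $t_*$ with conditional probability at most $2e^{-x}=\alpha\beta/4$.

Let $c_\alpha=\lfloor\alpha(\mathcal P+1)\rfloor\ge\alpha(\mathcal P+1)/2$. By Markov's inequality, the conditional probability that at least $c_\alpha$ permuted statistics exceed $t_*$ is at most $\beta/2$. If fewer do, then $N^>+N^=\le c_\alpha$ and the test rejects with certainty. The type II error is therefore at most $\beta$. ∎

### D.4 Proof of Corollary 5.3

Since $b\le\sqrt m$, we have $\lambda\le K/b$. Since $\lambda/b=K/m$, the stated separation implies the one in Theorem 5.2. The last term in (5) equals $\log(12/\beta)/b$. It remains to show that $d_{\rm eff}(\lambda)=O(b)$.

If $b=\lfloor\sqrt m\rfloor$, then $d_{\rm eff}(\lambda)\le K/\lambda=m/b\le4b$. This also proves the claim about uniform sampling.

Otherwise $\gamma<1$ and $b^{1+\gamma}\ge n^\gamma$. Since $C\preceq(n/m)\bar C$, inequality (1) gives
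$$d_{\rm eff}(\lambda)\le\frac1{1-\gamma}\Big(\frac{a_\gamma n}{Kb}\Big)^\gamma\le\frac{(a_\gamma/K)^\gamma}{1-\gamma}\,b.\qquad∎$$

## Appendix E. Proofs of optimality

Let $e_0,e_1,\dots$ be orthonormal vectors of the data space.

### E.1 Proof of Theorem 6.2

**Step 1: Upper bound.** Let $b_0$ be a large integer depending only on $\gamma$. Use exact scores, $\mathcal P=\lceil1/\alpha\rceil$, and
$$b=\min\{\lfloor\ell/b_0\rfloor,\lceil m^{\gamma/(1+\gamma)}\rceil\},\qquad\lambda=b^{-1/\gamma},\qquad r=\ell-b.$$
If $b<b_0$, then $\ell$ or $m$ is bounded in terms of $\gamma$. The upper bound then holds for any test, because $\mathrm{MMD}^2\le4$.

Otherwise $\lambda\le1/b$, $d_{\rm eff}(\lambda)=O_\gamma(b)$, $1/(m\lambda)=O_\gamma(1/b)$ and $\log(12/\beta)\le3\ell$. The right side of (5) is thus $O_\gamma(b+\ell/b)=O_\gamma(\ell/b_0)$, which is at most $r$ when $b_0$ is large. Theorem 5.2 gives the upper bound, since
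$$\lambda/b=b^{-1-1/\gamma}\le(2b_0/\ell)^{1+1/\gamma}+1/m.$$

**Step 2: A family of instances.** For an integer $d\ge2$, put $\eta=\frac12d^{1-1/\gamma}$. Define atoms $x_j=\sqrt h\,e_j$ for $1\le j\le d$, where $e^{-h}=1-\eta$. Then
$$\kappa(x_i,x_j)=1-\eta+\eta\mathbf 1\{i=j\}.$$
For distributions on these atoms, $\mathrm{MMD}(P,Q)^2=\eta\sum_j(P_j-Q_j)^2$.

Let $U$ be uniform on the atoms. If $(P+Q)/2=U$, the nonzero eigenvalues of $C$ are $1-\eta+\eta/d$, once, and $\eta/d\le d^{-1/\gamma}$, with multiplicity $d-1$. Hence $(P,Q)\in\mathcal C_\gamma$. The null hypothesis below is always $P=Q=U$.

**Step 3: The first term.** Let $L=\log(1/\alpha\beta)$, $d=2$ and $\epsilon^2=L/(20m)$. Take
$$P=\big(\tfrac{1+\epsilon}2,\tfrac{1-\epsilon}2\big),\qquad Q=\big(\tfrac{1-\epsilon}2,\tfrac{1+\epsilon}2\big).$$
For one observation, both Kullback–Leibler divergences between null and alternative are at most $\epsilon^2$. The symmetrized divergence of the whole dataset is thus at most $4m\epsilon^2=L/5$.

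By data processing, a test with errors at most $\alpha$ and $\beta$ would force this divergence to be at least
$$(1-\alpha-\beta)\log\frac{(1-\alpha)(1-\beta)}{\alpha\beta}\ge\frac12\log\frac9{16\alpha\beta}\ge\frac L4.$$
No such test exists. Hence $\underline\rho_\ell^{\,2}\ge2\eta\epsilon^2\gtrsim_\gamma L/m$.

**Step 4: Hidden alternatives.** Let $c_0$ be a large universal integer. If $\ell>n/c_0^2$, the second term of the theorem is $O(L/m)$, and Step 3 suffices. So assume $\ell\le n/c_0^2$, and put
$$d=c_0\ell,\qquad k=\lceil\log(1/\beta)\rceil\le\ell.$$
For disjoint sets $A,B$ of $k$ atoms each, define
$$P^{A,B}=U+\tfrac1d(\mathbf 1_A-\mathbf 1_B),\qquad Q^{A,B}=U-\tfrac1d(\mathbf 1_A-\mathbf 1_B).$$
Every such pair lies in $\mathcal C_\gamma$ and has
$$\mathrm{MMD}^2=4kd^{-1-1/\gamma}\gtrsim_\gamma\log(1/\beta)\,\ell^{-1-1/\gamma}.$$
Suppose that an $\ell$-landmark test of level $\alpha$ has type II error at most $\beta$ against all these pairs. We derive a contradiction.

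**Step 5: Likelihood ratio of a transcript.** Fix the random seed of the test. Its transcript gives the pooled counts $N_1,\dots,N_d$, a set $S$ of at most $\ell$ queried atoms, and the index set $\{i:W_i=x_j\}$ for each $j\in S$. By induction over the rounds, the datasets that produce a given transcript are exactly those with these counts and index sets. Under the null they are equally likely.

Let $u$ and $v$ be the numbers of $X$- and $Y$-observations outside the queried atoms. Put
$$M=u+v,\qquad\Delta=u-v,\qquad N_A=\sum_{j\in A}N_j,\qquad N_B=\sum_{j\in B}N_j.$$
The likelihood ratio of a dataset is $2^{N_A+N_B}$ if all its observations in $A$ belong to $X$ and all those in $B$ belong to $Y$. Otherwise it is zero. So when $A\cup B$ misses $S$, the likelihood ratio of the transcript is
$$R=2^{N_A+N_B}\frac{(u)_{N_A}(v)_{N_B}}{(M)_{N_A+N_B}},$$
where $(u)_j$ is the falling factorial. If $N_A\ge N_B$, we can regroup the factors as
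$$R=\prod_{i=0}^{N_B-1}\frac{(M-2i)^2-\Delta^2}{(M-2i)(M-2i-1)}\ \prod_{t=0}^{N_A-N_B-1}\Big(1+\frac{\Delta-t}{M-2N_B-t}\Big).\tag{8}$$
If $N_A<N_B$, exchange $A$ and $B$ and replace $\Delta$ by $-\Delta$.

For any fixed $S$, a uniform pair $(A,B)$ misses $S$ with probability at least $(1-\frac1{c_0-2})^{2k}$. For large $c_0$ this is at least $e^{-k/10}$. Let $\mathbb P'$ be the law obtained by running the test on null data and then drawing $(A,B)$ uniformly outside $S$. Averaging the type II error over all pairs $(A,B)$ gives
$$\beta\ge e^{-k/10}\,\mathbb E'\big[R\,\mathbf 1\{\text{the test accepts}\}\big].\tag{9}$$

**Step 6: Lower bound on $R$.** Let $V=\sum_j(N_j-n/d)^2$, and let $\Delta_j$ be the sum of the labels of the observations at atom $j$. Under the null, $\mathbb EV\le n$ and $\mathbb E\sum_j\Delta_j^2\le n$. However $S$ was chosen, Cauchy–Schwarz gives
$$\Delta^2\le\ell\sum_j\Delta_j^2,\qquad n-M\le\ell n/d+\sqrt{\ell V}.$$
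Therefore $\mathbb E'\Delta^2\le\ell n$ and $\mathbb E'(n-M)\le2n/c_0$.

At least $d/2$ atoms lie outside $S$, so $\mathbb E'(N_A+N_B)\le4kn/d$. Now list $A$ and $B$ in random order. Given the data and $S$, the differences $N_{A_t}-N_{B_t}$ are orthogonal, because exchanging $A_t$ and $B_t$ preserves the law. Each has conditional second moment at most $8V/d$. Hence $\mathbb E'(N_A-N_B)^2\le8kn/d$.

By Markov's inequality, the following four bounds hold together with $\mathbb P'$-probability at least $3/4$:
$$\Delta^2\le16\ell n,\qquad n-M\le\frac{32n}{c_0},\qquad N_A+N_B\le\frac{64kn}d,\qquad(N_A-N_B)^2\le\frac{128kn}d.$$
For large $c_0$ they imply $M-N_A-N_B\ge n/2$ and $|N_A-N_B|\le\sqrt{\ell n}$. In (8) we then have the following:

- The first product has at most $32kn/d$ factors, each at least $1-64\ell/n$.
- The second product has at most $12\sqrt{kn/d}$ factors, each at least $1-10\sqrt{\ell/n}$.

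Both lower bounds exceed $1/2$, because $\ell/n\le c_0^{-2}$. Using $1-t\ge e^{-2t}$ on $[0,1/2]$, we obtain
$$\log R\ge-4096\,k/c_0-240\sqrt{k/c_0}\ge-k/10$$
when $c_0$ is large enough.

**Step 7: Conclusion.** Under $\mathbb P'$ the test accepts with probability at least $1-\alpha\ge3/4$. So (9) and Step 6 give $\beta\ge\frac12e^{-k/5}$. Since $k\le2\log(1/\beta)$, this yields $\beta^{3/5}\ge1/2$, which is false for $\beta\le1/4$.

Hence $\underline\rho_\ell^{\,2}\ge4kd^{-1-1/\gamma}$. Together with Step 3, this proves the lower bound. ∎

### E.2 Proof of Proposition 6.3

**Step 1: Construction.** For large $m$, put
$$\omega=(m^\gamma/\ell_m)^{1/4},\qquad d=4\lfloor(m/\omega^2)^\gamma/4\rfloor,\qquad\eta=d^{1-1/\gamma}/\omega,\qquad\theta=2^{-1-1/\gamma}.$$
Then $\omega\to\infty$, $d\to\infty$ and $\eta\to0$. Moreover,
$$m\eta/d\sim\omega\to\infty,\qquad m\eta\ell_m/d^2\sim\omega^{2\gamma-3}\to0.\tag{10}$$

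Split $\{1,\dots,d\}$ into two halves, and choose signs $\sigma_j$ that sum to zero on each half. Let $x_j=a\sigma_je_0+\sqrt h\,e_j$, where $e^{-2a^2}=1-2\theta$ and $e^{-h}=1-\eta$. Then
$$\kappa(x_i,x_j)=(1-\eta)(1-\theta+\theta\sigma_i\sigma_j)+\eta\mathbf 1\{i=j\}.$$
Let $P_m$ and $Q_m$ be uniform on the two halves. The nonzero eigenvalues of $C$ are
$$(1-\eta)(1-\theta)+\eta/d,\qquad(1-\eta)\theta+\eta/d,\qquad\eta/d\ \ (d-2\text{ times}).$$
So the pair lies in $\mathcal C_\gamma$ for large $m$. Its squared MMD is $4\eta/d$, and $m\,\mathrm{MMD}^2\to\infty$ by (10).

**Step 2: The projected statistic.** Up to an isometry, there are orthonormal vectors $u_0,u_*,u_1,\dots,u_d$ with
$$\phi(x_j)=\sqrt{(1-\eta)(1-\theta)}\,u_0+\sqrt{(1-\eta)\theta}\,\sigma_ju_*+\sqrt\eta\,u_j.$$
Write $\sigma(x_j)=\sigma_j$, and define
$$T_s=m^{-1/2}\sum_is_i\sigma(W_i),\qquad w_j(s)=m^{-1}\sum_{i:W_i=x_j}s_i.$$
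Then
$$\sqrt m\,f_s=\sqrt{(1-\eta)\theta}\;T_s\,u_*+\sqrt{m\eta}\sum_jw_j(s)u_j.$$

Let $S$ be the set of anchor atoms. Since $\Pi u_j=0$ for $j\notin S$, the projection of the last term has norm at most $\sqrt{m\eta}\,\|w_S(s)\|$.

For a uniform labelling, distinct labels are negatively correlated, so $\mathbb E\|w(s)\|^2\le2/m$. For the true labelling, $\mathbb E\|w-\mathbb Ew\|^2\le2/m$ and $|\mathbb Ew_j|=2/d$. In both cases, whatever the choice of $S$, that projected norm is at most
$$O_{\mathbb P}(\sqrt\eta)+2\sqrt{m\eta\ell_m}/d,$$
which is $o_{\mathbb P}(1)$ by (10).

Any single anchor gives $\|\Pi u_*\|\ge\sqrt{(1-\eta)\theta}$. Hence, simultaneously for $0\le k\le\mathcal P$,
$$\frac{\sqrt m\,\|\Pi f_{s^{(k)}}\|}{\sqrt{(1-\eta)\theta}\,\|\Pi u_*\|}=|T_{s^{(k)}}|+o_{\mathbb P}(1).$$

**Step 3: The limit.** The variables $\sigma(W_i)$ are i.i.d. uniform signs, independent of the labellings. For $k\ne k'$, we have $\langle s^{(k)},s^{(k')}\rangle/m\to0$ in probability. The multivariate central limit theorem, applied conditionally on the labellings, shows that $(T_{s^{(k)}})_k$ converges in law to a vector of independent $\mathcal N(0,2)$ variables.

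Ties therefore have vanishing probability, and the rank of the unpermuted statistic is asymptotically uniform. The rejection probability tends to $\alpha$. ∎
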